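# Minimax rates for locating a gas emission source from functionally related change points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the remote sensing of gas emissions one observes $d$ time series of length $N$ whose change points are not aligned, but are linked by the unknown position of the source. Eckley, Kirch and Weber (2020) proved consistency of two estimators of this position for fixed $d$ and a fixed change $\Delta$. We determine the optimal precision. For every family of change regions bounded away from degeneracy, and every profile of jump sizes known up to a constant factor, we give finite sample upper and lower bounds that match up to constants. The errors may have an unknown dependence in time and across components. For a linear plume and an unknown $\Delta$ spread over $s$ of $d\le N$ transects, the optimal error at a typical source is of order
$$\frac1{N\|\Delta\|^2}+\frac d{N^2\|\Delta\|^4}+\frac1{Ns},$$
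which can be far below the spacing $1/N$ of the observations. We also show that the original multivariate estimator has rate $1/N$ in its original setting, and that it can be inconsistent outside that setting.

## 1 Introduction

How precisely a change can be dated is one of the oldest questions of change point analysis. For a fixed change in a univariate mean, the error is a bounded number of observations (Hinkley, 1970; Bai, 1994). When many series change simultaneously in an unknown direction, there is a dimension-free regime and a slower, dimension-dependent one; see Korostelev and Lepski (2008), Fischer and Picard (2020) and Wang and Shao (2023). Recent work on aligned changes includes Reale et al. (2026) on sparse changes and Wang et al. (2026) on serially dependent errors.

This article concerns changes that are not aligned. Eckley, Kirch and Weber (2020), henceforth EKW, consider an aircraft that crosses a gas plume $d$ times. Each crossing, or transect, yields a series whose mean is raised on an interval, and all intervals are functions of one parameter $\vartheta$ describing the source. The main result of EKW (Theorem 2.1 of the arXiv version) is the consistency of two estimators, for fixed $d$ and a fixed change. Their multivariate estimator needs an asymptotically diagonal weight matrix. Their projection estimator needs the exact direction of the change and a stronger identifiability condition. No rate is given.

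The closest quantitative result known to us is due to Cai and Wang (2023). They study a change spreading over a graph, with independent standard normal errors and jumps of equal size. Put $\mathcal E=N\|\Delta\|^2$. For favourable graphs and unknown signs, their bound in rescaled time is $\sqrt d/\mathcal E+\mathcal E^{-1/2}$ up to logarithms. For known signs it is $\log(Nd)/\mathcal E$. The order $\sqrt d/\mathcal E+\mathcal E^{-1/2}$ is also the one obtained by Wang et al. (2026, Theorem 7) for one aligned change under serial dependence. In the model of EKW we obtain the square of the first order, remove the logarithm from the second, and prove that neither can be improved.

More generally, we characterize the minimax rate for an arbitrary functional relationship between the change points. For jumps of comparable size this gives a necessary and sufficient condition for consistency: $\mathcal E/\sqrt d\to\infty$ for unknown signs and $\mathcal E\to\infty$ for known signs. For the linear plume we find the rate explicitly, including the effect of the sampling grid.

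Several tools are borrowed. Describing rates by local entropy goes back to Le Cam (1973) and Birgé (1983), and our coarse-to-fine search follows Neykov (2022). Cai and Wang (2023) already pair a centred quadratic statistic with a linear one. Priors with random signs are standard in minimax testing (Ingster and Suslina, 2003). That a randomly placed line can be recovered from a grid far below the mesh width was shown by Hall and Raimondo (1997).

Section 2.1 introduces the model and Section 2.2 the statistics. The general theorems are stated in Section 2.3 and discussed in Section 2.4. Section 3 treats the linear plume and Section 4 concludes. All proofs are in Appendix A.

## 2 Change point analysis

### 2.1 Model of the data

As in EKW, let
$$X_i(t)=\mu_i+\Delta_i\,1\{F_{\vartheta_0}(i)<t/N\le G_{\vartheta_0}(i)\}+e_i(t),\qquad i\le d,\ t\le N,\tag{2.1}$$
with unknown $\mu$, $\Delta$ and $\vartheta_0\in\Theta$. Write $f_\vartheta(i)=\lfloor NF_\vartheta(i)\rfloor$ and $g_\vartheta(i)=\lfloor NG_\vartheta(i)\rfloor$. The change region is $I_\vartheta(i)=\{f_\vartheta(i)+1,\dots,g_\vartheta(i)\}$. We assume throughout that, for some $\eta>0$,
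$$\min\{f_\vartheta(i),\ g_\vartheta(i)-f_\vartheta(i),\ N-g_\vartheta(i)\}\ge\eta N\quad\text{for all }i,\vartheta.\tag{2.2}$$
For a non-zero $p\in[0,\infty)^d$ put $|p|=\sum_ip_i$ and
$$h_i(\vartheta,\vartheta')=|f_\vartheta(i)-f_{\vartheta'}(i)|+|g_\vartheta(i)-g_{\vartheta'}(i)|,\qquad\rho_p=\frac{\sum_ip_ih_i}{2N|p|}\le1 .$$
Thus $\rho_p$ is a weighted mean distance between change points in rescaled time.

The errors are centred, and each $e_i(\cdot)$ is weakly stationary with unknown autocovariance $\gamma_i$. Stack them into $e\in\mathbb R^{Nd}$. We use one of two conditions, required for all non-zero vectors $a$, non-zero symmetric matrices $B$ and $y>0$.

**(E1)** $\operatorname{var}(a^Te)\le K\|a\|^2$ and $\operatorname{var}(e^TBe)\le K\|B\|_F^2$.

**(E2)** $P(|a^Te|\ge y)\le2\exp\{-y^2/(K\|a\|^2)\}$ and
$$P(|e^TBe-\mathrm E\,e^TBe|\ge y)\le2\exp\big\{-K^{-1}\min(y^2/\|B\|_F^2,\ y/\|B\|_{op})\big\}.$$

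For example, let $e=W\xi$, where $\|W\|_{op}$ is bounded and $\xi$ has independent centred entries. This covers linear processes with dependence in time and across transects. Then (E1) holds if the entries have bounded fourth moments. If they are uniformly sub-Gaussian, (E2) follows from the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

### 2.2 Aggregation methodology

Let $S_\vartheta(i)=\sum_{t\in I_\vartheta(i)}(X_i(t)-\bar X_i)$. The multivariate estimator $\hat\vartheta_M$ of EKW maximizes $S_\vartheta^T\hat\Sigma^{-1}S_\vartheta$.

In place of their projection statistic we use
$$A^L(\vartheta)=\sum_iw_iS_\vartheta(i),\qquad\text{where }w_i\Delta_i\ge0 .$$
Each transect is matched with its own change region before the sum is taken, so the weights need only have the right signs.

If the signs are unknown, we square. The noise then contributes a term depending on $\vartheta$, which has to be removed. Fix an integer $b$ with $1\le b\le\eta^2N/9$. With $\lambda=|I_\vartheta(i)|/N$, put
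$$T_k(i)=\frac1{N-2k+1}\sum_{j=0}^{N-2k}\Big(\sum_{t=j+1}^{j+k}\big(X_i(t)-X_i(t+k)\big)\Big)^2,$$
$$V_\vartheta(i)=N\lambda(1-\lambda)\frac{T_{2b}(i)-T_b(i)}{2b}-\lambda^2\,\frac{T_{2b}(i)-2T_b(i)}3,$$
$$A^Q(\vartheta)=\frac1N\sum_iw_i\big(S_\vartheta(i)^2-V_\vartheta(i)\big),\qquad\text{where }0\le w_i\le1 .$$
Combining two block lengths is the flat-top idea of Politis and Romano (1995). Here the coefficients are chosen so that all autocovariances up to lag $b$ cancel exactly from the mean of $A^Q(\vartheta)-A^Q(\vartheta')$. The block length may be proportional to $N$, since no individual variance has to be estimated consistently.

Signal and noise are described by the following quantities, where $\beta_i=\sum_{b<|\ell|<N}|\gamma_i(\ell)|$:
$$\begin{aligned}
A^L:&\quad p_i=w_i\Delta_i,&&q_i=w_i^2,&&\beta^*=0,\\
A^Q:&\quad p_i=w_i\Delta_i^2,&&q_i=w_i\Delta_i^2+\frac{w_i^2}N,&&\beta^*=\frac{|q|}{|p|}\max_{i:w_i>0}\frac{\beta_i}{N\Delta_i^2+w_i}.
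\end{aligned}$$
We assume $p\neq0$ and call $n=N|p|^2/|q|$ the effective sample size.

For $A^L$ we have $n=\mathcal E\cos^2\angle(w,\Delta)$, in line with the efficiency of projection tests found by Aston and Kirch (2018). For $A^Q$ with $w\equiv1$,
$$\frac1n=\frac1{\mathcal E}+\frac d{\mathcal E^2},\qquad\beta^*\le\Big(1+\frac d{\mathcal E}\Big)\max_i\beta_i.\tag{2.3}$$

### 2.3 Estimation of the change points and the source

We begin in the setting of EKW, making explicit that $\Theta$ is compact and that the change points are interior.

**Theorem 2.1.** *Let $d$ and $\Delta\ne0$ be fixed and $N\to\infty$. Let $\Theta$ be a compact metric space on which $0<F_\vartheta(i)<G_\vartheta(i)<1$ are continuous. Let the errors be strictly stationary and satisfy a functional central limit theorem. Let $\hat\vartheta$ be either*

*(a) $\hat\vartheta_M$, with a diagonal $\hat\Sigma$ that converges in probability to a positive definite matrix, or*

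*(b) a maximizer of $A^L$, with any fixed weights such that $\operatorname{sign}w_i=\operatorname{sign}\Delta_i$.*

*Then*
$$\max_{i:\Delta_i\ne0}\big(|F_{\hat\vartheta}(i)-F_{\vartheta_0}(i)|+|G_{\hat\vartheta}(i)-G_{\vartheta_0}(i)|\big)=O_P(1/N).$$
*If these change points identify $\vartheta_0$, then $\hat\vartheta$ is consistent.*

We now let $d$, $\Delta$ and the family $(F,G)$ be arbitrary. The loss is a pseudo-metric $D\le1$ for which $\Theta$ is compact. Identifiability takes a quantitative form: for some $\kappa\in(0,1]$, some $\tau\ge0$ and all $\vartheta$,
$$\rho_p(\vartheta,\vartheta_0)\ge\kappa D(\vartheta,\vartheta_0)-\tau,\qquad\max(\rho_p,\rho_q)(\vartheta,\vartheta_0)\le D(\vartheta,\vartheta_0)/\kappa+\tau.\tag{2.4}$$
The term $\tau$ allows for rounding to the grid. Put
$$\varepsilon=\eta^4\kappa^2/24,\qquad r_j=2^{-j}\quad(j\ge0).$$

Let $A$ be $A^L$ or $A^Q$. Fix maximal subsets $\Theta_j\subset\Theta$ with pairwise distances at least $\varepsilon r_j$. Starting from any $\hat\vartheta^{(0)}$, and breaking ties in a fixed order, let
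$$\hat\vartheta^{(j+1)}=\arg\max\{A(\vartheta):\vartheta\in\Theta_j,\ D(\vartheta,\hat\vartheta^{(j)})\le2r_j\},\qquad\hat\vartheta=\lim_j\hat\vartheta^{(j)}.\tag{2.5}$$
Stopping at step $j$ changes the result by at most $4r_j$.

Let $M(r)$ be the largest number of points with pairwise distances at least $\varepsilon r$ in a closed $D$-ball of radius $3r$. With $\sup\emptyset=0$, define
$$r^*(n)=\sup\{r\in(0,1]:\log M(r)\ge nr\}.$$

**Theorem 2.2.** *Assume (2.4) and $\beta^*\le\varepsilon$. There are constants $c,C>0$, depending only on $\eta,\kappa,K$, such that the estimator (2.5) satisfies the following for all $x>0$.*

*(a) Under (E1), for all $R\ge C\tau$,*
$$P\big(D(\hat\vartheta,\vartheta_0)>5R\big)\le C\sum_{j:r_j>R}\frac{M(r_j)}{nr_j}.$$
*In particular, if $\sup_rM(r)\le\bar M$, then $P\big(D(\hat\vartheta,\vartheta_0)>5(x/n+C\tau)\big)\le2C\bar M/x$.*

*(b) Under (E2), $P\big(D(\hat\vartheta,\vartheta_0)>5r^*(n/x)+C\tau\big)\le Ce^{-cx}$.*

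The next theorem shows that this is optimal for every family. Fix a non-zero profile $\delta\in[0,\infty)^d$ and a factor $\Lambda\ge1$. Consider two classes of changes, each with its statistic and an information $\iota_i$ per observation:
$$\begin{aligned}
\text{known signs:}&\quad\delta_i\le\Delta_i\le\Lambda\delta_i,&&A^L\text{ with }w_i=\delta_i,&&\iota_i=\delta_i^2;\\
\text{unknown signs:}&\quad\delta_i\le|\Delta_i|\le\Lambda\delta_i,&&A^Q\text{ with }w_i=\frac{N\delta_i^2}{1+N\delta_i^2},&&\iota_i=\frac{N\delta_i^4}{1+N\delta_i^2}.
\end{aligned}$$
In both cases take $D=\rho_\iota$, $\kappa=1/(2\Lambda^2)$ and $n_\delta=N|\iota|$. For unknown signs we also assume
$$\beta_i\le\varepsilon N\delta_i^2/2\quad\text{whenever }\delta_i>0.\tag{2.6}$$

**Theorem 2.3.** *For every family $(F,G)$ satisfying (2.2), and for either class, the following hold.*

*(a) Under (E2), for all $\vartheta_0$, $\mu$, all $\Delta$ in the class and all $x>0$,*
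$$P\big(\rho_\iota(\hat\vartheta,\vartheta_0)>5r^*(n_\delta/x)\big)\le Ce^{-cx},$$
*where $c,C$ depend only on $\eta,\Lambda,K$.*

*(b) Let the errors be i.i.d. $N(0,1)$ and $\mu=0$. For every estimator $\tilde\vartheta$ there are $\vartheta_0$ and $\Delta$ in the class such that*
$$P\big(\rho_\iota(\tilde\vartheta,\vartheta_0)\ge\tfrac\varepsilon4\,r^*(480\,n_\delta)\big)\ge\tfrac14 .$$
*For known signs one can take $\Delta=\delta$.*

**Corollary 2.1.** *Let $N\to\infty$ with $\eta,\Lambda,K$ fixed, while $d$ and $\delta_1=\dots=\delta_d$ depend arbitrarily on $N$. Let $\Theta$ be a fixed compact metric space on which the maps $\vartheta\mapsto(F_\vartheta(i),G_\vartheta(i))$ are equicontinuous over $i$ and $N$. Suppose its $\rho_\iota$-diameter stays away from zero.*

*For unknown signs, if $N\|\delta\|^2/\sqrt d\to\infty$, then under (E1) and (2.6) we have $\rho_\iota(\hat\vartheta,\vartheta_0)\to0$ in probability, uniformly over $\vartheta_0$ and the class. Otherwise no estimator has this property for i.i.d. $N(0,1)$ errors. For known signs the same holds with the condition $N\|\delta\|^2\to\infty$.*

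### 2.4 Another look at the rates

The lower bound for known signs holds even when $\Delta$ is given. Exact knowledge of the decay of the concentration, which the consistency of the projection estimator of EKW assumes, is therefore worth at most a constant factor over a rough profile. Likewise, the two values of $\iota_i$ differ by more than a factor two only if $N\delta_i^2<1$. Signs matter only in transects where the change cannot be detected on its own.

For a constant profile the weights do not affect (2.5). The estimator then uses neither the size of the change nor the noise level.

The condition $\beta^*\le\varepsilon$ is void for $b$-dependent errors. If $w\equiv1$ and $n\ge1$, then (2.3) gives $\beta^*\le2\sqrt d\max_i\beta_i$. With $b$ proportional to $N$ and uniformly geometrically decaying autocovariances, the condition thus holds eventually whenever $\log d=o(N)$.

For an aligned epidemic change, all $\rho_p$ coincide and $M$ is bounded. Theorem 2.2(a) then gives the error $O_P(1/\mathcal E+d/\mathcal E^2)$ for every $\Delta$, under the moment condition (E1).

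At the other extreme, a changing wind may bend the plume. Suppose its edges are arbitrary functions of the downwind distance in a Hölder ball of order $\alpha$. Such a ball has sup-norm entropy $O(r^{-1/\alpha})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). So $\log M(r)\le Cr^{-1/\alpha}$ for $r\ge C/N$, and $r^*(n)\le C(n^{-\alpha/(\alpha+1)}+1/N)$. This is the exponent of Korostelev and Tsybakov (1993) for boundaries in images, here with an unknown jump of either sign in each transect.

## 3 The linear plume

Let $d\ge2$ transects lie at the downwind positions $z_i=(i-1)/(d-1)$, and let
$$F_\vartheta(i)=m-u-vz_i,\qquad G_\vartheta(i)=m+u+vz_i,\qquad\vartheta=(m,u,v).$$
Here $\Theta\subset(0,1)^3$ is a fixed closed box with non-empty interior, on which $u+v<m<1-u-v$. The source lies at $(m,-u/v)$, which is a Lipschitz function of $\vartheta$. We take $N\ge N_0(\Theta)$, so that (2.2) holds with $\eta=\eta(\Theta)$ and a block length $b$ exists.

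Fix $\omega\in(0,1/3]$. For $s\in\{1,\dots,d\}$, let $\mathcal D(\mathcal E,s)$ be the set of all $\Delta$ with
$$N\|\Delta\|^2=\mathcal E,\qquad\sum_i\Delta_i^4\le\frac{\|\Delta\|^4}s,\qquad\min\Big(\sum_{z_i\le1/3}\Delta_i^2,\sum_{z_i\ge2/3}\Delta_i^2\Big)\ge\omega\|\Delta\|^2 .$$
The second condition says that the change is spread over effectively $s$ transects; it is void for $s=1$. The third makes the opening angle identifiable. Put
$$\varphi_s=\frac1{\mathcal E}+\frac d{\mathcal E^2}+\frac1{Ns}.$$

**Theorem 3.1.** *Let $\hat\vartheta$ be (2.5) for $A^Q$ with $w\equiv1$, $D(\vartheta,\vartheta')=\|\vartheta-\vartheta'\|_\infty$ and $\kappa=\omega/48$. Assume (E1) and $(1+d/\mathcal E)\max_i\beta_i\le\varepsilon$. With constants depending only on $\Theta,\omega,K$, the following hold for all $x\ge1$.*

*(a) For every $\vartheta_0$ and $\Delta\in\mathcal D(\mathcal E,1)$, we have $P(\|\hat\vartheta-\vartheta_0\|_\infty>x\varphi_1)\le C/x$.*

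*(b) Let $d\le N$, and let $\vartheta_0$ be uniform on $\Theta$ and independent of the errors. For every $\Delta\in\mathcal D(\mathcal E,s)$,*
$$P(\|\hat\vartheta-\vartheta_0\|_\infty>x\varphi_s)\le C/x .$$

*(c) Let $\vartheta_0=(m_0,u_0,v_0)$ be uniform on $\Theta$, independent of i.i.d. $N(0,1)$ errors, and let $\mu=0$. For every estimator $\tilde m$ there is $\Delta\in\mathcal D(\mathcal E,s)$ with*
$$P\big(|\tilde m-m_0|\ge c\min(1,\varphi_s)\big)\ge1/4 .$$

*Under (E2), parts (a) and (b) also hold for any maximizer of $A^Q$ over $\Theta$.*

**Remark 3.1.** Part (b) cannot hold at every $\vartheta_0$. If $Nv/(d-1)$ is an integer, all $NF_\vartheta(i)$ have the same fractional part, and so do all $NG_\vartheta(i)$. The law of the data is then constant on an interval of values of $m$ of length $1/(2N)$, whatever $\Delta$ is.

Finally, the two restrictions under which EKW treat $\hat\vartheta_M$ cannot be dropped.

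**Proposition 3.1.** *Let $\vartheta_0$ be an interior point of $\Theta$.*

*(a) Let $d$ be fixed and the errors be as in Theorem 2.1. Let $\hat\Sigma$ converge in probability to any positive definite non-diagonal matrix $\Sigma_A$, possibly the true long-run covariance. Then there is a fixed $\Delta$ for which $\vartheta_0$ is identifiable and $\hat\vartheta_M$ is inconsistent.*

*(b) Let the errors be i.i.d. $N(0,1)$, let $\hat\Sigma$ be the identity and let $u_0+v_0<1/4$. If $N,d\to\infty$ and $\mathcal E=o(d)$, then $\hat\vartheta_M$ is inconsistent.*

Thus for $\sqrt d\ll\mathcal E\ll d$ the source can be located consistently, but not by $\hat\vartheta_M$. For aligned changes, related failures of uncorrected CUSUM estimators are studied by Torgovitski (2015).

## 4 Conclusions

The precision of source location is governed by the information $\iota_i$ in one observation of transect $i$ and by the local entropy of the family of plumes. Up to constants, neither the covariance of the errors nor the exact decay of the concentration needs to be known. For a linear plume, the misalignment of the change points is what permits a resolution finer than the grid.

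We have not optimized the constants, and we do not derive limit distributions. The lower bounds concern the stated classes, so smaller classes, such as very sparse changes, may allow better rates. Very thin plumes, for which (2.2) fails, are not covered.

## References

Aston, J. A. D. and Kirch, C. (2018). High dimensional efficiency with applications to change point tests. *Electron. J. Stat.* 12, 1901–1947.

Bai, J. (1994). Least squares estimation of a shift in linear processes. *J. Time Ser. Anal.* 15, 453–472.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. verw. Gebiete* 65, 181–237.

Cai, H. and Wang, T. (2023). SpreadDetect: Detection of spreading change in a network over time. arXiv:2306.10475.

Eckley, I., Kirch, C. and Weber, S. (2020). A novel change-point approach for the detection of gas emission sources using remotely contained concentration data. *Ann. Appl. Stat.* 14, 1258–1284. arXiv:2004.02692.

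Fischer, A. and Picard, D. (2020). On change-point estimation under Sobolev sparsity. *Electron. J. Stat.* 14, 1648–1689.

Hall, P. and Raimondo, M. (1997). Approximating a line thrown at random onto a grid. *Ann. Appl. Probab.* 7, 648–665.

Hinkley, D. V. (1970). Inference about the change-point in a sequence of random variables. *Biometrika* 57, 1–17.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Korostelev, A. and Lepski, O. (2008). On a multi-channel change-point problem. *Math. Methods Statist.* 17, 187–197.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 38–53.

Neykov, M. (2022). On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.

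Politis, D. N. and Romano, J. P. (1995). Bias-corrected nonparametric spectral estimation. *J. Time Ser. Anal.* 16, 67–103.

Reale, M., Price, C. and Robertson, B. (2026). Sharp sparsity transitions for dating common mean breaks in panels. arXiv:2612.49789.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

Torgovitski, L. (2015). Panel data segmentation under finite time horizon. arXiv:1501.00177.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, R. and Shao, X. (2023). Dating the break in high-dimensional data. *Bernoulli* 29. arXiv:2002.04115.

Wang, X., Zhou, L., Liu, J. and Feng, L. (2026). High-dimensional change point analysis for temporally dependent data. arXiv:2607.20828.

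## Appendix A: Proofs

The first two lemmas concern one component, whose index we drop. Let $a_\vartheta=1_{I_\vartheta}-(|I_\vartheta|/N)\mathbf 1\in\mathbb R^N$, so that $S_\vartheta=a_\vartheta^TX$. Let $\chi=1_{I_{\vartheta_0}}$ and $H_\vartheta=a_\vartheta^T\chi$.

**Lemma A.1.** *We have $\eta h(\vartheta,\vartheta')\le|I_\vartheta\triangle I_{\vartheta'}|\le h(\vartheta,\vartheta')$. With $h=h(\vartheta,\vartheta_0)$,*
$$\eta^2h\le H_{\vartheta_0}-H_\vartheta\le h,\qquad2\eta^2N\le H_{\vartheta_0}+H_\vartheta\le N .$$

**Proof.** If the two intervals meet, their symmetric difference has exactly $h$ points. Otherwise it has at most $h$ points and at least $2\eta N\ge\eta h$.

Write $I=I_\vartheta$, $I_0=I_{\vartheta_0}$ and $\lambda_0=|I_0|/N\in[\eta,1-\eta]$. Then $H_\vartheta=(1-\lambda_0)|I\cap I_0|-\lambda_0|I\setminus I_0|$ and $H_{\vartheta_0}=(1-\lambda_0)|I_0|=\lambda_0|I_0^c|$. Hence
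$$H_{\vartheta_0}-H_\vartheta=(1-\lambda_0)|I_0\setminus I|+\lambda_0|I\setminus I_0|,$$
$$H_{\vartheta_0}+H_\vartheta=(1-\lambda_0)|I\cap I_0|+\lambda_0|I^c\cap I_0^c|.$$
By (2.2), $|I^c\cap I_0^c|\ge2\eta N$. ∎

**Proof of Theorem 2.1.** Compactness gives (2.2) for large $N$. Put $\xi_i(\vartheta)=a_\vartheta(i)^Te_i$, so that $S_\vartheta(i)=\Delta_iH_\vartheta(i)+\xi_i(\vartheta)$. The functional central limit theorem gives $\sup_\vartheta|\xi_i(\vartheta)|=O_P(\sqrt N)$.

By Birkhoff's theorem, the forward and backward averages of $e_i$ converge almost surely. The limit is zero, since they converge to zero in probability. So for every $y>0$,
$$\sup_{k\ge0}\Big(\Big|\sum_{t=1}^ke_i(\pm t)\Big|-yk\Big)<\infty\quad\text{almost surely}.$$
The difference $\xi_i(\vartheta)-\xi_i(\vartheta_0)$ consists of two partial sums starting at the true change points, with total length $h_i=h_i(\vartheta,\vartheta_0)$, and a term bounded by $h_i|\bar e_i|$. By stationarity,
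$$|\xi_i(\vartheta)-\xi_i(\vartheta_0)|\le(y+|\bar e_i|)h_i+O_P(1)\quad\text{uniformly in }\vartheta .$$

Let $\Delta_i\neq0$; by symmetry take $\Delta_i>0$. Choose $y$ small. By Lemma A.1, with probability tending to one and uniformly in $\vartheta$,
$$S_{\vartheta_0}(i)-S_\vartheta(i)\ge ch_i-O_P(1),\qquad cN\le S_{\vartheta_0}(i)+S_\vartheta(i)\le CN .$$
Thus $N^{-1}(S_{\vartheta_0}(i)^2-S_\vartheta(i)^2)\ge c^2h_i-O_P(1)$. If $\Delta_i=0$, the left side is $O_P(1)$ uniformly, and in case (b) the component has weight zero.

Sum over $i$ with the respective weights. In both cases the maximizing property gives $0\ge c'\sum_{\Delta_i\ne0}h_i(\hat\vartheta,\vartheta_0)-O_P(1)$, which is the rate. Consistency follows from continuity, compactness and identifiability. ∎

**Lemma A.2.** *Let $B$ be the symmetric matrix with $X^TBX=(S_{\vartheta'}^2-V_{\vartheta'})-(S_\vartheta^2-V_\vartheta)$ in component $i$, and let $h=h_i(\vartheta,\vartheta')$. Then*
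$$B\mathbf 1=0,\qquad\|B\|_F\le10\sqrt{Nh},\qquad|\mathrm E\,e_i^TBe_i|\le10h\beta_i .$$
*If $\vartheta'=\vartheta_0$, then also $\eta^4Nh\le\chi^TB\chi\le2Nh$.*

**Proof.** Write $T_k=X^TQ_kX$. The matrix $Q_k$ is an average of matrices $\zeta\zeta^T$, where $\zeta$ has $k$ consecutive entries $1$, followed by $k$ entries $-1$, and zeros elsewhere. So $Q_k\mathbf 1=0$ and $\|Q_k\|_F\le2k$.

The coefficients of $T_b$ and $T_{2b}$ in $V_\vartheta$ have $\lambda$-derivatives bounded by $N/(2b)+4/3\le N/b$. Since $|\lambda-\lambda'|\le h/N$, we get, with $a=a_\vartheta$ and $a'=a_{\vartheta'}$,
$$B=a'a'^T-aa^T+c_1Q_b+c_2Q_{2b},\qquad|c_1|,|c_2|\le h/b.\tag{A.1}$$
Hence $B\mathbf 1=0$. Moreover $\|a\|,\|a'\|\le\sqrt N/2$ and $\|a-a'\|^2\le h\le2N$. So $\|B\|_F\le\sqrt{Nh}+6h\le10\sqrt{Nh}$.

*The noise.* Let $\operatorname{tr}_\ell B=\sum_tB_{t,t+\ell}$, so that $\mathrm E\,e_i^TBe_i=\sum_{|\ell|<N}\gamma_i(\ell)\operatorname{tr}_\ell B$. Extend a vector $y$ by zeros to $\mathbb Z$. If its jumps are at least $|\ell|$ apart, then
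$$\operatorname{tr}_\ell(yy^T)=\|y\|^2-\tfrac12\sum_t(y_{t+\ell}-y_t)^2=\|y\|^2-\tfrac{|\ell|}2\sum_t(y_{t+1}-y_t)^2 .$$
The jumps of $a$ are $-\lambda,1,-1,\lambda$, and those of $\zeta$ are $1,-2,1$. For $|\ell|\le b$ and $k\in\{b,2b\}$ this yields
$$\operatorname{tr}_\ell(aa^T)=N\lambda(1-\lambda)-|\ell|(1+\lambda^2),\qquad\operatorname{tr}_\ell Q_k=2k-3|\ell| .$$
So the matrix of $V_\vartheta$ has $\operatorname{tr}_\ell=N\lambda(1-\lambda)-\lambda^2|\ell|$, and that of $S_\vartheta^2-V_\vartheta$ has $\operatorname{tr}_\ell=-|\ell|$ for every $\vartheta$. Therefore $\operatorname{tr}_\ell B=0$ for $|\ell|\le b$.

For any $\ell$, we have $|\operatorname{tr}_\ell(a'a'^T-aa^T)|\le2\|a-a'\|_1\le4h$ and $|\operatorname{tr}_\ell Q_k|\le2k$. By (A.1), $|\operatorname{tr}_\ell B|\le10h$, which gives the third assertion.

*The signal.* We have $\zeta^T\chi\ne0$ for at most $4k$ of the $N-2k+1\ge N/2$ windows, and always $|\zeta^T\chi|\le k$. Thus $0\le\chi^TQ_k\chi\le8k^3/N$. The last two terms of (A.1) therefore contribute at most $72hb^2/N\le\eta^4Nh$ in absolute value. By Lemma A.1, the first two contribute $H_{\vartheta_0}^2-H_\vartheta^2\in[2\eta^4Nh,Nh]$. ∎

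For either statistic, put
$$Y(\vartheta)=\frac{A(\vartheta_0)-A(\vartheta)}{2N|p|},\qquad Z=Y-\mathrm EY .$$

**Lemma A.3.** *(a) With all distances taken between $\vartheta$ and $\vartheta_0$,*
$$\eta^4\rho_p-10\beta^*\rho_q\le\mathrm EY(\vartheta)\le2\rho_p+10\beta^*\rho_q .$$

*(b) Let $\rho_q(\vartheta,\vartheta')\le R$. Under (E1), $\mathrm E(Z(\vartheta)-Z(\vartheta'))^2\le CR/n$. Under (E2),*
$$P(|Z(\vartheta)-Z(\vartheta')|\ge y)\le4e^{-cn\min(y^2/R,\,y)},\qquad\|Z(\vartheta)-Z(\vartheta')\|_{\psi_1}\le C\sqrt{R/n},$$
*where $\|\cdot\|_{\psi_1}$ is the Orlicz norm for $\psi_1(y)=e^y-1$.*

**Proof.** For $A^L$, Lemma A.1 gives $\eta^2\rho_p\le\mathrm EY\le\rho_p$. The increment of $Z$ is a linear form in $e$, with squared coefficient norm at most $\sum_iw_i^2h_i/(2N|p|)^2=\rho_q/(2n)$. This gives (b).

For $A^Q$, with $B_i$ from Lemma A.2,
$$Y(\vartheta)-Y(\vartheta')=\frac1{2N^2|p|}\sum_iw_i\big(\Delta_i^2\chi_i^TB_i\chi_i+2\Delta_i(B_i\chi_i)^Te_i+e_i^TB_ie_i\big).$$
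Part (a) follows from Lemma A.2 with $\vartheta'=\vartheta_0$, because $w_i\beta_i\le\beta^*Nq_i|p|/|q|$.

For (b), note that $\|B_i\chi_i\|^2\le100N^2h_i$ and $w_i^2\Delta_i^2\le q_i$. So the linear part has squared coefficient norm at most $200\rho_q/n$. The quadratic part has a block diagonal matrix. As $w_i^2\le Nq_i$, its squared Frobenius norm is at most $50\rho_q/n$. Its operator norm is at most $8/(N|p|)\le8/n$, since $|q|\ge|p|$.

Now apply (E1) or (E2). For the Orlicz norm, bound the operator norm by the Frobenius norm. ∎

**Proof of Theorem 2.2.** Write $D(\vartheta)=D(\vartheta,\vartheta_0)$. Lemma A.3(a), (2.4) and $\beta^*\le\varepsilon$ give
$$\tfrac12\eta^4\kappa D(\vartheta)-2\tau\le\mathrm EY(\vartheta)\le3D(\vartheta)/\kappa+3\tau.\tag{A.2}$$
Choose $\bar\vartheta_j\in\Theta_j$ with $D(\bar\vartheta_j)<\varepsilon r_j$. Let $\mathcal B_j$ be the event that $A(\vartheta)\ge A(\bar\vartheta_j)$ for some $\vartheta\in\Theta_j$ with $r_j/2<D(\vartheta)\le3r_j$. There are at most $M(r_j)-1$ such points, and they are not random.

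Let $r_j\ge C_0\tau$, where $C_0=80/(\eta^4\kappa)$. For each such point, (A.2) and (2.4) give
$$\mathrm EY(\vartheta)-\mathrm EY(\bar\vartheta_j)\ge\eta^4\kappa r_j/8-5\tau\ge\eta^4\kappa r_j/16,\qquad\rho_q(\vartheta,\bar\vartheta_j)\le Cr_j .$$
By Lemma A.3(b) and a union bound,
$$P(\mathcal B_j)\le(M(r_j)-1)\cdot\begin{cases}C/(nr_j)&\text{under (E1)},\\4e^{-c_0nr_j}&\text{under (E2)}.\end{cases}\tag{A.3}$$

Suppose $D(\hat\vartheta^{(j)})\le r_j$, which is true for $j=0$. Then $\bar\vartheta_j$ is a candidate in (2.5), and all candidates satisfy $D(\vartheta)\le3r_j$. Outside $\mathcal B_j$ it follows that $D(\hat\vartheta^{(j+1)})\le r_{j+1}$.

Given $R>0$, let $k$ be the first index with $r_k\le R$. Outside $\bigcup_{j<k}\mathcal B_j$ we have $D(\hat\vartheta)\le r_k+4r_k\le5R$. Hence
$$P(D(\hat\vartheta)>5R)\le\sum_{j:r_j>R}P(\mathcal B_j).$$
Letting $R\downarrow0$ extends this to $R=0$. Together with (A.3), this proves (a).

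For (b) we may assume $x\ge2/c_0$, after enlarging $C$. Take $R=\max(r^*(n/x),C_0\tau)$. For $r_j>R$ we have $\log M(r_j)<nr_j/x$. Terms with $M(r_j)=1$ vanish in (A.3), and all others have $nr_j>x\log2$. The sum is therefore at most
$$\sum_{j:\,nr_j>x\log2}4e^{-c_0nr_j/2}\le Ce^{-cx}.\qquad∎$$

For the lower bounds, let the errors be i.i.d. $N(0,1)$ and $\mu=0$. For known signs, let $P_\vartheta$ be the law of the data with $\Delta=\delta$. For unknown signs, let it be the mixture over $\Delta_i=\pm\delta_i$ with independent fair signs. The inequalities of Fano, Pinsker and Bretagnolle–Huber used below are in Tsybakov (2009, Chapter 2).

**Lemma A.4.** *In both cases, $\mathrm{KL}(P_\vartheta\|P_{\vartheta'})\le10\sum_i\iota_ih_i(\vartheta,\vartheta')=20\,n_\delta\,\rho_\iota(\vartheta,\vartheta')$.*

**Proof.** The components are independent, so consider one of them. Put $y=\delta_i1_{I_\vartheta(i)}$ and $y'=\delta_i1_{I_{\vartheta'}(i)}$, so that $\|y-y'\|^2\le\delta_i^2h_i$. For known signs the divergence is $\|y-y'\|^2/2$. By convexity this is also an upper bound for unknown signs, which suffices if $N\delta_i^2>1$.

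Let $R^2=N\delta_i^2\le1$. Relative to the standard normal law $P_*$, the mixture has density
$$L_y(X)=e^{-\|y\|^2/2}\cosh(y^TX)\ge e^{-1/2},$$
and $\int L_yL_{y'}\,dP_*=\cosh(y^Ty')$. Expanding $\cosh$ and using $\|y\|,\|y'\|\le R$, we obtain
$$\int(L_y-L_{y'})^2dP_*=\sum_{k\ge1}\frac{\|y^{\otimes2k}-y'^{\otimes2k}\|^2}{(2k)!}\le\sum_{k\ge1}\frac{(2k)^2R^{4k-2}}{(2k)!}\|y-y'\|^2\le eR^2\|y-y'\|^2 .$$
The Kullback–Leibler divergence is at most $\int(L_y-L_{y'})^2/L_{y'}\,dP_*\le e^{3/2}N\delta_i^4h_i\le10\iota_ih_i$. ∎

**Proof of Theorem 2.3.** (a) In both cases $p_i,q_i\in[\iota_i,2\Lambda^2\iota_i]$. Hence (2.4) holds with $\tau=0$, and $n\ge\kappa n_\delta$. For unknown signs, $q_i\le2p_i$, so (2.6) gives $\beta^*\le\varepsilon$. As $r^*$ is non-increasing, Theorem 2.2(b) with $\kappa x$ in place of $x$ gives the claim.

(b) We may assume $r^*(480n_\delta)>0$. Choose $r>r^*(480n_\delta)/2$ with $\log M(r)\ge480n_\delta r$, and take $M=M(r)\ge2$ points as in the definition of $M(r)$. Their pairwise distances lie in $[\varepsilon r,6r]$. By Lemma A.4, their pairwise divergences are at most $120n_\delta r\le\frac14\log M$.

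If $M\ge4$, Fano's inequality shows that any rule for choosing among them has maximal error probability at least $1-(\frac14\log M+\log2)/\log M\ge\frac14$. If $M\le3$, Pinsker's inequality bounds the total variation between two of the laws by $\frac12$, with the same conclusion.

Apply this to the rule that selects the point nearest to $\tilde\vartheta$. For one of the points, the loss is at least $\varepsilon r/2$ with probability at least $\frac14$. A bound for the mixture holds for at least one choice of signs. ∎

**Proof of Corollary 2.1.** In each case the stated condition is equivalent to $n_\delta\to\infty$. We have
$$\rho_\iota(\vartheta,\vartheta')\le\max_i\max\big(|F_\vartheta(i)-F_{\vartheta'}(i)|,|G_\vartheta(i)-G_{\vartheta'}(i)|\big)+1/N .$$
By compactness and equicontinuity, $M(r)$ therefore stays bounded as $N\to\infty$ for each fixed $r$. Sufficiency follows from Theorem 2.2(a) with fixed $R$; its assumptions were checked in the previous proof.

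If $n_\delta$ is bounded along a subsequence, take two parameters whose distance stays away from zero. By Lemma A.4 and the Bretagnolle–Huber inequality, the error probabilities of any test between them sum to at least $\frac12e^{-20n_\delta}$. This excludes uniform consistency. ∎

**Lemma A.5.** *In the setting of Theorem 3.1, let $\Delta\in\mathcal D(\mathcal E,s)$ and $t_0\in\{1,\frac12,\frac14,\dots\}$. If $t_0<1$, assume $d\le N$. There is a set of relative volume at most $C/(st_0)$ in $\Theta$, empty for $t_0=1$, such that for $\vartheta_0$ outside it (2.4) holds with $\kappa=\omega/48$ and $\tau=6t_0/N$. For these $\vartheta_0$ and all $r\ge0$ we also have*
$$\sum_{\Phi\in\{F,G\}}\sum_i\frac{q_i}{2N|q|}\big(\lfloor N\Phi_{\vartheta_0}(i)+3Nr\rfloor-\lfloor N\Phi_{\vartheta_0}(i)-3Nr\rfloor\big)\le18r+\tau.\tag{A.4}$$

**Proof.** Let $\nu$ be one of four probability vectors: $p/|p|$, $q/|q|$, or the normalized restriction of $p$ to $\{z_i\le1/3\}$ or to $\{z_i\ge2/3\}$. Each satisfies $\|\nu\|^2\le1/(\omega^2s)$. For $q/|q|$ this holds because it is a convex combination of $p/|p|$ and the uniform vector.

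For $\Phi\in\{F,G\}$ and real $t$, put
$$J(t)=\sum_i\nu_i\big|\lfloor N\Phi_{\vartheta_0}(i)+t\rfloor-\lfloor N\Phi_{\vartheta_0}(i)\rfloor\big| .$$
This function is monotone on each half-line and equals $|t|$ at the integers.

Let $0<|t|<1$ and write $\Phi_{\vartheta_0}(i)=y_0+y_1z_i$. Then $J(t)-|t|=\sum_i\nu_i\phi(Ny_0+Ny_1z_i)$, where $\phi$ is the centred, 1-periodic indicator of an interval of length $|t|$. For uniform $\vartheta_0$, the pair $(y_0,y_1)$ has a bounded density on $[0,1]\times[-1,1]$. Parseval's identity in $y_0$ gives
$$\mathrm E(J(t)-|t|)^2\le C\sum_{k\ne0}|\hat\phi(k)|^2\int_{-1}^1\Big|\sum_j\nu_je^{2\pi\mathrm ikNy_1z_j}\Big|^2dy_1\le3C|t|\,\|\nu\|^2 .$$
In the last step we used that the integrand has period $(d-1)/(|k|N)\le1$ and mean $\|\nu\|^2$ over a period.

Apply Chebyshev's inequality at all $t=\pm2^{-j}$ with $t_0\le|t|<1$. Outside a set of relative volume $C/(st_0)$, we get $|J(t)-|t||\le|t|/2$ at these points, for all eight pairs $(\nu,\Phi)$. By monotonicity,
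$$|t|/4\le J(t)\le3|t|\qquad\text{for all }|t|\ge t_0.\tag{A.5}$$
Taking $t=\pm\max(3Nr,t_0)$ proves (A.4), and the same inequality with $p$ in place of $q$.

Now let $r=\|\vartheta-\vartheta_0\|_\infty$. Since $|\Phi_\vartheta(i)-\Phi_{\vartheta_0}(i)|\le3r$, the upper bounds in (2.4) follow.

For one of the two edges, $\Phi_\vartheta(i)-\Phi_{\vartheta_0}(i)=l(z_i)$ with $l(z)=l_0+l_1z$ and $\max(|l_0|,|l_1|)\ge r$. If $|l|<r/6$ at a point of $[0,\frac13]$ and at a point of $[\frac23,1]$, then $|l_1|<r$ and $|l_0|<r$, which is impossible. So $|l|\ge r/6$, with constant sign, on one of these intervals.

If $Nr/6\ge t_0$, then (A.5) for the corresponding restriction of $p$ gives $\rho_p\ge\omega r/48$. Otherwise $\omega r/48\le\tau$. In both cases the lower bound in (2.4) holds. ∎

**Proof of Theorem 3.1.** *(a), (b).* Comparing volumes gives $M(r)\le(6/\varepsilon+1)^3$. For (a), combine Theorem 2.2(a), (2.3) and Lemma A.5 with $t_0=1$.

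For (b), let $t_0$ be the smallest power of two that is at least $\min(1,x/s)$. The exceptional set has probability at most $C/x$, and $\tau\le12x/(Ns)$. Conditioning on $\vartheta_0$ gives $P(\|\hat\vartheta-\vartheta_0\|_\infty>Cx\varphi_s)\le C/x$. Rescaling $x$ completes both parts.

*Maximizers.* Assume (E2) and fix a non-exceptional $\vartheta_0$. Let $\mathbb Q$ be the probability measure with mass $q_i/(2N|q|)$ at each triple $(i,t,\Phi)$, and let $U_\vartheta=\{(i,t,\Phi):t/N\le\Phi_\vartheta(i)\}$. Then $\rho_q(\vartheta,\vartheta')=\mathbb Q(U_\vartheta\triangle U_{\vartheta'})$.

The $U_\vartheta$ are non-negativity sets of functions from a space of dimension at most four. So they, and the sets $U_\vartheta\triangle U_{\vartheta_0}$, have VC dimension at most four. We use two results from van der Vaart and Wellner (1996).

- By their Theorem 2.6.4, such a class is covered by $Cy^{-4}$ balls of $L^1$-radius $y\in(0,1)$, for any probability measure.
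- By their Corollary 2.2.5, if the increments of a process are bounded in $\|\cdot\|_{\psi_1}$ by a pseudo-metric with packing numbers $\mathcal N(y)$, then its largest increment has $\psi_1$-norm at most $C\int_0^{\rm diam}\log(1+\mathcal N(y))\,dy$.

Let $r\ge C_0\tau$. By (A.4), the union of the sets $U_\vartheta\triangle U_{\vartheta_0}$ with $D(\vartheta)\le r$ has measure at most $Cr$. Apply the first result to $\mathbb Q$ conditioned on this union. It shows that $\{D(\vartheta)\le r\}$ is covered by $Cy^{-8}$ balls of $\sqrt{\rho_q}$-radius $y\sqrt r$. The second result and Lemma A.3(b) give
$$\Big\|\sup_{D(\vartheta)\le r}|Z(\vartheta)|\Big\|_{\psi_1}\le C\sqrt{r/n}.$$
A maximizer $\vartheta$ satisfies $Y(\vartheta)\le0$. If $r/2<D(\vartheta)\le r$, then $\mathrm EY(\vartheta)\ge cr$ by (A.2), so the supremum is at least $cr$. This has probability at most $C/(nr)$. Summing over $r=r_j>x/n+C_0\tau$ gives the bound $C/x$, and we conclude as before.

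*(c).* Since $\mathcal D(\mathcal E,2)\subset\mathcal D(\mathcal E,1)$, we may assume $s\ge2$. With $n$ from (2.3) and a small constant $c_*$, let
$$t=c_*\min\{1,\max(1/n,1/(Ns))\}\ge\tfrac{c_*}2\min(1,\varphi_s),\qquad\vartheta^+=\vartheta+(t,0,0).$$
The set $\Theta'=\{\vartheta\in\Theta:\vartheta^+\in\Theta\}$ has relative volume at least $\frac34$. For every $y$, the function $m\mapsto\lfloor N(m+t)+y\rfloor-\lfloor Nm+y\rfloor$ is non-negative and $1/N$-periodic with mean $Nt$. Writing $d\vartheta$ for the uniform law on $\Theta$, we get
$$\int_{\Theta'}h_i(\vartheta,\vartheta^+)\,d\vartheta\le CNt.\tag{A.6}$$

If $1/n\ge1/(Ns)$, let $P_\vartheta$ be the mixture over signs with $\delta_i^2=\mathcal E/(Nd)$. All these changes lie in $\mathcal D(\mathcal E,s)$, and $n_\delta=n$. By Lemma A.4 and (A.6), the integral over $\Theta'$ of $\mathrm{KL}(P_\vartheta\|P_{\vartheta^+})$ is at most $Cnt\le Cc_*$.

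Otherwise, let $P_\vartheta$ be the law for a fixed $\Delta\in\mathcal D(\mathcal E,s)$ with exactly $s$ equal non-zero entries, at least $\lceil s/3\rceil$ of them in each outer third. Then $P_\vartheta=P_{\vartheta^+}$ unless $h_i\ge1$ for one of these components. By (A.6), this happens on a set of measure at most $CNst\le Cc_*$.

In both cases, using Pinsker's and Jensen's inequalities in the first, $\int_{\Theta'}\mathrm{TV}(P_\vartheta,P_{\vartheta^+})\,d\vartheta\le\frac14$ for small $c_*$. Let $\pi(\vartheta)=P_\vartheta(|\tilde m-m|\ge t/2)$. Then $\pi(\vartheta)+\pi(\vartheta^+)\ge1-\mathrm{TV}(P_\vartheta,P_{\vartheta^+})$ on $\Theta'$. Integrating gives $2\int_\Theta\pi\,d\vartheta\ge\frac34-\frac14$. In the first case the bound again holds for at least one choice of signs. ∎

**Proof of Proposition 3.1.** (a) The matrix $\Omega=\Sigma_A^{-1}$ has an entry $\Omega_{ij}\ne0$ with $i\ne j$. Let $\Delta_j=1$ and $\Delta_i=-y\operatorname{sign}\Omega_{ij}$ with $y>0$, and let all other entries vanish. Two transects identify $(m,u,v)$.

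Let $\bar H_k(\vartheta)=\lim_NH_\vartheta(k)/N$, which is positive at $\vartheta_0$. Since $\sup_\vartheta|\xi_k(\vartheta)|=O_P(\sqrt N)$, the criterion $N^{-2}S_\vartheta^T\hat\Sigma^{-1}S_\vartheta$ converges uniformly in probability to the continuous function
$$\Omega_{ii}y^2\bar H_i^2-2y|\Omega_{ij}|\bar H_i\bar H_j+\Omega_{jj}\bar H_j^2 .$$
For small $y$, its derivative with respect to $\bar H_i$ is negative at $\vartheta_0$. Move $(u,v)$ slightly so that $u+vz_j$ stays fixed and $u+vz_i$ decreases. Then $\bar H_j$ is unchanged and $\bar H_i$ strictly decreases, so the limit strictly increases. Hence $\hat\vartheta_M$ avoids a neighbourhood of $\vartheta_0$ with probability tending to one.

(b) The signal part of $S_\vartheta$ has norm at most $N\|\Delta\|=o(\sqrt{Nd})$, uniformly in $\vartheta$. For the noise part $\xi(\vartheta)$ and fixed $\vartheta$, the law of large numbers gives, in probability,
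$$\frac{\|\xi(\vartheta)\|}{\sqrt{Nd}}\to\Gamma(\vartheta)=\Big(\int_0^12(u+vz)\big(1-2(u+vz)\big)\,dz\Big)^{1/2}.$$
Since $u_0+v_0<1/4$, a slight increase of $u$ gives a point $\vartheta_1$ with $\Gamma(\vartheta_1)>\Gamma(\vartheta_0)$. Doob's inequality in each component gives
$$\mathrm E\sup_{\|\vartheta-\vartheta_0\|_\infty\le r}\frac{\|\xi(\vartheta)-\xi(\vartheta_0)\|^2}{Nd}\le C(r+1/N).$$
As $\|S_{\hat\vartheta_M}\|\ge\|S_{\vartheta_1}\|$, Markov's inequality yields
$$\limsup P(\|\hat\vartheta_M-\vartheta_0\|_\infty\le r)\le\frac{Cr}{(\Gamma(\vartheta_1)-\Gamma(\vartheta_0))^2},$$
which is less than one for small $r$. ∎
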